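# LOCAL CONVERGENCE WITH TRACTABLE SUBPROBLEMS: THE BEST RADIUS FOR BOUND CONSTRAINED QUADRATIC PROGRAMS UNDER GAP-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson [*SIAM J. Optim.*, 20 (2010), pp. 2049–2079] showed that an SQP method can converge quadratically near a nondegenerate minimizer without solving general indefinite quadratic programs. We study how large the neighborhood of fast convergence can be for any method whose cost is polynomial. Consider a quadratic program over the nonnegative orthant with Hessian at least $-\rho I$, quadratic growth modulus $\theta\rho$ for some $0<\theta<1$, and strict complementarity margin $\gamma$. We give a predictor–accelerator method that, from distance $R\gamma$, finds the minimizer in time $O(L^{8(1-\theta)R^2+O(1)})$, where $L$ is the input length. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove that every algorithm needs an exponent of at least $a(1-\theta)R^2-2$, for a constant $a>0$. Under this hypothesis, the best radius attainable on these problems in time $O(L^c)$ is therefore of order $\gamma\sqrt{c/(1-\theta)}$ for large $c$. Under the same hypothesis, even a constant bound on the conditioning does not permit a radius that exceeds $\gamma\sqrt{\log n}$ by a factor tending to infinity with the dimension $n$.

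**Key words.** sequential quadratic programming, radius of convergence, strict complementarity, quadratic growth, computational complexity

**AMS subject classifications.** 65K05, 68Q17, 90C20, 90C26, 90C55, 90C60

## 1. Introduction.

In [9], Gould and Robinson analyze a second derivative SQP method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge 0. \tag{NP}$$

Fletcher's method [8], on which it is based, asks for a global minimizer of an indefinite quadratic program (QP). Gould and Robinson replace this by a *predictor* step, obtained from a strictly convex QP, and an *accelerator* step, which may be obtained from an equality constrained QP. Morales, Nocedal, and Wu [15] use a similar pair of steps.

Theorem 3.12 of [9] concerns a minimizer that satisfies linear independence, second-order sufficiency, and strict complementarity. Under conditions on the parameters of the method, it provides a radius $\delta>0$ within which convergence is superlinear, and quadratic if the Hessians are Lipschitz continuous. Thus the tractable subproblems lose nothing in the *rate* of convergence.

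Our subject is what they lose in the *radius*. The proof in [9] takes $\delta$ so small that the predictor identifies the optimal active set, which ties $\delta$ to the strict complementarity margin $\gamma$. One might hope that this is a feature of the proof. Classical SQP does not need strict complementarity [3], and neither does active set identification [6]. Moreover, for bound constrained problems with quadratic growth, global minimization of the indefinite QP gives a radius that does not involve $\gamma$ at all (Lemma 2.2).

We show that, under Gap-ETH, no polynomial-time method can remove this dependence, even for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ q(x)=g^Tx+\tfrac12x^THx\quad\text{subject to}\quad x\ge0. \tag{BQP}$$

We also determine the cost of each constant multiple of $\gamma$. Let $\theta<1$ be the ratio of the growth modulus to a bound on the negative curvature. Convergence from distance $R\gamma$ is possible in polynomial time, and under Gap-ETH the least degree of the polynomial is of order $(1-\theta)R^2$ once this quantity is large. The lower bound holds for every class of problems (NP) that contains our instances. The matching upper bound is proved for (BQP).

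Much is known about the difficulty of indefinite QPs. It is hard to approximate their optimal values [2], to approach a local minimizer [1], and to find a KKT point [7]. These results do not address a minimizer that is promised to have strong quadratic growth and to lie within a bounded multiple of its margin from the starting point. In the other direction, Liao, Ding, and Zheng [11] prove linear convergence of the proximal point method when the growth modulus exceeds the modulus of weak convexity, which corresponds to $\theta>1$.

The paper is organized as follows. Section 2 defines the problem class and gives the algorithm. Section 3 proves the lower bound. Section 4 considers a weaker complexity hypothesis and well-conditioned problems, and section 5 concludes.

**Notation.** Norms without a subscript are Euclidean, and $e$ is a vector of ones. Subscripts that are index sets select subvectors and submatrices, and $\triangle$ denotes symmetric difference. Additive constants in quadratic objectives are ignored. Data are rational, and time is counted in bit operations.

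## 2. The problem class and the algorithm.

Throughout, $\theta\in(0,1]$ is rational and $R\ge1$ is an integer.

DEFINITION 2.1. *The class $\mathcal P(\theta,R)$ consists of the data $(H,g,\rho,\gamma,x_0,y_0)$, with $H=H^T$, $\rho>0$, $\gamma>0$, and $x_0\ge0$, for which there is a point $x^*\ge0$ that, with $y^*=g+Hx^*$, satisfies*

- (P1) $H\succeq-\rho I$;
- (P2) $q(x)-q(x^*)\ge\frac12\theta\rho\|x-x^*\|^2$ *for all* $x\ge0$;
- (P3) *for each $i$, either* $x_i^*\ge\gamma$ *or* $y_i^*\ge\rho\gamma$;
- (P4) $\|x_0-x^*\|\le R\gamma$ *and* $\|y_0-y^*\|\le R\rho\gamma$.

By (P2), $x^*$ is the unique global minimizer and $y^*$ is its multiplier vector. Let $\mathcal I=\{i:x_i^*>0\}$. Then $H_{\mathcal I\mathcal I}\succeq\theta\rho I$, and $x_i^*\ge\gamma$ for $i\in\mathcal I$. In particular, the strong second-order sufficient conditions of [9, Definition 3.5] hold.

A randomized algorithm *solves* an instance if, with probability at least $2/3$, it returns $x$ with $\|x-x^*\|_\infty<\gamma/2$. Such a point reveals $\mathcal I$, after which one linear system gives $x^*$. Writing $L$ for the length of the input, we define

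$$\chi(\theta,R)=\inf\{c\ge0:\ \text{some randomized algorithm solves all of }\mathcal P(\theta,R)\text{ in time }O(L^c)\}.$$

The algorithm and the implied constant may depend on $\theta$ and $R$.

Suppose that an iteration has polynomial cost and halves the error everywhere in the region (P4). Then it solves $\mathcal P(\theta,R)$ in $O(1+\log R)$ steps, with iterates rounded to a small fraction of the margin to control their length. Lower bounds on $\chi$ therefore limit the region in which such an iteration can converge quickly.

### 2.1. Two reference iterations.

The next two lemmas use standard arguments and serve for comparison. The first concerns global minimization of the indefinite model.

LEMMA 2.2. *Let $x^*\ge0$. Suppose that, on the closed ball of radius $\bar r$ about $x^*$, the Hessian of $f$ has Lipschitz constant $\kappa_H>0$ and $f(x)-f(x^*)\ge\frac12\mu\|x-x^*\|^2$ whenever $x\ge0$. Let $0<\Delta\le\min(\bar r/2,\mu/(8\kappa_H))$ and $\|x_k-x^*\|\le\Delta$. If $x_{k+1}$ globally minimizes the second-order Taylor model of $f$ at $x_k$ subject to $x\ge0$ and $\|x-x_k\|\le\Delta$, then*

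$$\|x_{k+1}-x^*\|\le(4\kappa_H/\mu)\|x_k-x^*\|^2\le\tfrac12\|x_k-x^*\|.$$

*Proof.* Write $\delta_k=\|x_k-x^*\|$, so that $\delta_{k+1}\le2\Delta$. The point $x^*$ is feasible for the subproblem. On the segment from $x^*$ to $x_{k+1}$, the gradient of the Taylor remainder has norm at most $\frac12\kappa_H(\delta_k+\delta_{k+1})^2$. Hence

$$\tfrac12\mu\delta_{k+1}^2\le f(x_{k+1})-f(x^*)\le\tfrac12\kappa_H(\delta_k+\delta_{k+1})^2\delta_{k+1}.$$

It follows that $\mu\delta_{k+1}\le2\kappa_H\delta_k^2+2\kappa_H\delta_{k+1}^2\le2\kappa_H\delta_k^2+\frac12\mu\delta_{k+1}$. ∎

The second shows that convex predictor steps attain a radius proportional to $\gamma$.

LEMMA 2.3. *Let* (P1)–(P3) *hold, and let $x_{k+1}$ minimize $q(x)+\rho\|x-x_k\|^2$ over $x\ge0$. If $\|x_k-x^*\|\le\gamma/4$, then $\|x_{k+1}-x^*\|\le\frac{2}{2+\theta}\|x_k-x^*\|$.*

*Proof.* With $u=x_{k+1}-x^*$, optimality of $x_{k+1}$ gives

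$$y^{*T}u+u^THu+2\rho\|u\|^2\le2\rho\|x_k-x^*\|\,\|u\|. \tag{2.1}$$

Since $y^{*T}u\ge0$, condition (P1) yields $\|u\|\le2\|x_k-x^*\|\le\gamma/2$. Thus $x^*+2u\ge0$. Applying (P2) at this point gives $y^{*T}u+u^THu\ge\theta\rho\|u\|^2$, and substitution in (2.1) completes the proof. ∎

### 2.2. Enlarging the radius.

We now allow the predictor to overrule its estimate of the active set in a few coordinates. Define

$$\beta=\rho(1+R^{-2}),\qquad s=\lceil8(1-\theta)R^2\rceil+9,\qquad \mathcal I_k=\{i:[x_k]_i>\gamma/2\}.$$

For an index set $\mathcal U$, the predictor subproblem is the strictly convex QP

$$\begin{array}{ll}\underset{x\ge0}{\text{minimize}}& q(x)+\tfrac12\beta\|x-x_k\|^2\\ \text{subject to}& x_i=0\ \ (i\in\mathcal U\cap\mathcal I_k),\qquad x_i\ge\gamma\ \ (i\in\mathcal U\setminus\mathcal I_k).\end{array} \tag{2.2}$$

ALGORITHM 2.1. For $k=0,1,\dots,4R^2+1$, perform the following steps.

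1. For every $\mathcal U$ with $|\mathcal U|\le s$, record the solution of (2.2). [predictors]
2. For every such $\mathcal U$, set $\mathcal W=\mathcal I_k\triangle\mathcal U$. If $H_{\mathcal W\mathcal W}$ is nonsingular, solve $H_{\mathcal W\mathcal W}x_{\mathcal W}=-g_{\mathcal W}$, set the other components to zero, and record $x$ if $x\ge0$. When $\mathcal W$ is empty, record $x=0$. [accelerators]
3. Let $x_{k+1}$ be a recorded point with the least value of $q$.

THEOREM 2.4 (upper bound). *On $\mathcal P(\theta,R)$, the last iterate of Algorithm* 2.1 *is $x^*$. The running time is $O(L^{8(1-\theta)R^2+C_0})$ for an absolute constant $C_0$. In particular,*

$$\chi(\theta,R)\le8(1-\theta)R^2+C_0.$$

*Proof.* Let $\mathcal D_k=\mathcal I_k\triangle\mathcal I$. If $|\mathcal D_k|\le s$, then step 2 records $x^*$, and all later iterates equal $x^*$. Each $i\in\mathcal D_k$ satisfies $|[x_k]_i-x_i^*|\ge\gamma/2$, so $|\mathcal D_0|\le4R^2$. This settles the case $\theta\le1/2$.

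Let $\theta>1/2$. The choice $\mathcal U=\emptyset$ in (2.2) shows that $q(x_k)$ is nonincreasing and that

$$q(x_1)-q(x^*)\le\tfrac12\beta R^2\gamma^2. \tag{2.3}$$

By (P2), $\|x_k-x^*\|^2\le\beta R^2\gamma^2/(\theta\rho)$ for all $k\ge1$.

Suppose that $k\ge1$ and $|\mathcal D_k|>s$, and take $\mathcal U\subset\mathcal D_k$ with $|\mathcal U|=s$. Then $x^*$ is feasible for (2.2), and the solution $x$ of (2.2) satisfies $\|x-x_k\|^2\ge s\gamma^2/4$. Comparing $x$ with $x^*$ and using (P2), we obtain

$$\begin{aligned}q(x)&\le q(x^*)+\tfrac12\beta\|x_k-x^*\|^2-\tfrac18\beta s\gamma^2\\ &\le q(x_k)+\tfrac12(\beta-\theta\rho)\|x_k-x^*\|^2-\tfrac18\beta s\gamma^2\\ &\le q(x_k)+\beta\gamma^2\Big(\frac{(1-\theta)R^2+1}{2\theta}-\frac s8\Big)\le q(x_k)-\tfrac18\beta\gamma^2.\end{aligned}$$

By (2.3), this can happen at most $4R^2$ times. Hence $|\mathcal D_k|\le s$ for some $k\le4R^2+1$.

Each iteration solves at most $(n+1)^s$ convex QPs and as many linear systems. Convex QPs can be solved exactly in polynomial time [10]. The free components of a recorded point solve a system whose matrix is a principal submatrix of $H+\beta I$ or of $H$, and whose right-hand side is affine in $x_k$. The length of the iterates therefore grows by only an additive polynomial in $L$ per iteration, and the time bound follows. ∎

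## 3. The lower bound.

The main result of this section is that the exponent in Theorem 2.4 is optimal up to a constant factor under the following hypothesis [5, 14]. For the bounded-occurrence form used here, see [13].

*Assumption* 3.1 (randomized Gap-ETH). There are constants $\varepsilon,\zeta\in(0,1)$ and an integer $d$ with the following property. Consider 3-CNF formulas in $N$ variables, each of which occurs in at least one and at most $d$ clauses. No randomized algorithm running in time $O(2^{\zeta N})$ distinguishes, with probability $2/3$, satisfiable formulas from those for which every assignment violates at least $\varepsilon N$ clauses.

We will encode a formula in a QP whose variables form $K$ blocks. The minimizer will have one unit entry in each block and zeros elsewhere, so that it lies at distance $\sqrt K$ from the origin.

The difficulty is to secure (P2) for $\theta$ close to one while keeping $K$ small. A point that concentrates its mass on a few wrong entries gains from the negative curvature. We prevent this by adding blocks that hold evaluations of polynomials encoding the whole assignment. Consistency with the other blocks forces the wrong mass in these blocks to be, on average, spread thinly.

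Representing local assignments by distributions with matching marginals is familiar from [17], and QPs over such distributions appear in [2]. Coding across a few large variables is a known device in parameterized complexity [12], as is the grouping of clauses [13].

### 3.1. Quadratic programs with prescribed growth.

Let $\mathbb F$ be a finite field, let $p\ge1$, and let $\mathcal T\subseteq\mathbb F$ have $T$ elements. A *system* consists of

- sets $U_1,\dots,U_w$ of polynomials over $\mathbb F$ of degree less than $p$, with product $U=U_1\times\dots\times U_w$;
- nonempty sets $I_1,\dots,I_m$ that cover $\{1,\dots,w\}$, and label sets $\Lambda_j\subseteq\prod_{c\in I_j}U_c$;
- for each $t\in\mathcal T$, a label set $\Omega_t\subseteq\{z(t):z\in U\}\subseteq\mathbb F^w$.

We call the indices $c$ *columns*. The $m$ indices $j$ and the $T$ points $t$ are the *blocks*, and $K=m+T$. We put

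$$S=\sum_j|I_j|,\qquad \operatorname{dist}_j(z)=\min_{\lambda\in\Lambda_j}|\{c\in I_j:\lambda_c\ne z_c\}|\quad(z\in U).$$

DEFINITION 3.1. *Let $0<\tau\le1$. A system is $\tau$-robust around $z^*\in U$ if $z^*_{I_j}\in\Lambda_j$ for all $j$, $z^*(t)\in\Omega_t$ for all $t$, and*

$$\sum_j\operatorname{dist}_j(z)\ge\tau S\quad\text{whenever } z\in U \text{ and } z(t)\in\Omega_t\setminus\{z^*(t)\}\text{ for some }t. \tag{3.1}$$

The labels $z^*_{I_j}$ and $z^*(t)$ are called *true*, and all others *false*.

We introduce one variable for each label of each block, and let $x_b$ denote the subvector for block $b$. The *image* of $x_b$ under a map on its labels is obtained by summing the entries over each fiber. For each column $c$, fix an index $j(c)$ with $c\in I_{j(c)}$. Consider the following linear equations.

- (E1) $e^Tx_b=1$ for every block $b$.
- (E2) For $c\in I_j$ with $j\ne j(c)$, the images of $x_j$ and $x_{j(c)}$ under $\lambda\mapsto\lambda_c$ agree.
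- (E3) For all $j$ and $t$, the image of $x_j$ under $\lambda\mapsto\lambda(t)$ agrees with the image of $x_t$ under $a\mapsto a_{I_j}$.

We write these as $Ax=\bar e$, using in (E2) and (E3) one row for each value taken by either map. The entries of $A$ lie in $\{0,\pm1\}$, and $A$ has $n_A\le K+m(w+T)n$ rows. Our objective function is

$$q(x)=q_0(x)+M\|Ax-\bar e\|^2,\qquad q_0(x)=\tfrac12\sum_b\big[(e^Tx_b)^2-\|x_b\|^2\big], \tag{3.2}$$

with $M$ specified below. It can be constructed without knowledge of $z^*$.

For the rest of this subsection, assume that the system is $\tau$-robust around $z^*$, that $\theta<1$, and that

$$T\ge\frac{16p/\tau+8m}{1-\theta}. \tag{3.3}$$

Let $x^*$ be the indicator vector of the true labels, let $v(x)$ be the sum of the entries of $x$ at false labels, and define

$$\Phi(x)=q_0(x)-\tfrac12\theta\|x-x^*\|^2.$$

LEMMA 3.2. *Suppose that each block of $\pi$ is a probability vector and that, at $\pi$, each pair of images in* (E2) *and* (E3) *differs by at most $\omega$ in the $\ell_1$-norm. Then*

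$$\Phi(\pi)\ge\tfrac18(1-\theta)v(\pi)-5T\omega/\tau.$$

*Proof.* Let $\ell_b$ be the sum of the false entries of $\pi_b$, and let $\ell_b^{(2)}\le\ell_b$ be the sum of their squares. The contribution of block $b$ to $\Phi(\pi)$ is

$$\ell_b-\tfrac12(1+\theta)\big(\ell_b^2+\ell_b^{(2)}\big)\ge\tfrac12(1-\theta)\ell_b-\ell_b^{(2)}.$$

With $\bar\ell=\sum_t\ell_t$, we therefore have

$$\Phi(\pi)\ge\tfrac12(1-\theta)\bar\ell-\sum_t\ell_t^{(2)}-\sum_j\ell_j. \tag{3.4}$$

We first bound $\ell_j$. Distinct polynomials of degree less than $p$ agree at fewer than $p$ points. Hence a false $\lambda\in\Lambda_j$ satisfies $\lambda(t)\ne z^*_{I_j}(t)$ for at least $T-p\ge T/2$ points $t$. By the hypothesis on (E3), this event has $\pi_j$-probability at most $\ell_t+\omega$ for each $t$. Summing over $t$ gives

$$\ell_j\le\xi\overset{\rm def}{=}2\bar\ell/T+2\omega. \tag{3.5}$$

We next bound $\ell_t^{(2)}$ for a fixed $t$. Let $\nu_c$ be the image of $\pi_{j(c)}$ in $U_c$. For each value $\alpha$ taken at $t$ by a member of $U_c$, let $D_c(\alpha)$ be a polynomial of greatest $\nu_c$-mass among those $u\in U_c$ with $u(t)=\alpha$.

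For $a\in\Omega_t$, define $z^a=(D_c(a_c))_c\in U$. Since $z^a(t)=a$, condition (3.1) applies to every false $a$, and so

$$\tau S\,\ell_t^{(2)}\le\sum_j\sum_{a\in\Omega_t}\pi_t(a)^2\operatorname{dist}_j(z^a). \tag{3.6}$$

The number $\operatorname{dist}_j(z^a)$ depends only on $a_{I_j}$. Denote it by $\varphi_j(a_{I_j})$. The same formula defines $\varphi_j(\lambda(t))$ for $\lambda\in\Lambda_j$, and $0\le\varphi_j\le|I_j|$. If $P$ and $P'$ are the images of $\pi_t$ and $\pi_j$ in (E3), then

$$\sum_a\pi_t(a)^2\varphi_j(a_{I_j})\le\sum_\alpha P(\alpha)^2\varphi_j(\alpha)\le\sum_\alpha P'(\alpha)^2\varphi_j(\alpha)+2\omega|I_j|. \tag{3.7}$$

Draw $\lambda$ and $\lambda'$ independently from $\pi_j$. The last sum in (3.7) is the expectation of $\varphi_j(\lambda(t))$ times the indicator of $\lambda(t)=\lambda'(t)$. The label $\lambda$ is itself a candidate in the minimum that defines $\varphi_j(\lambda(t))$. The sum is therefore at most

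$$\sum_{c\in I_j}\Pr\big[\lambda_c(t)=\lambda_c'(t),\ \lambda_c\ne D_c(\lambda_c(t))\big]. \tag{3.8}$$

By the hypothesis on (E2), replacing $\lambda_c$ and $\lambda_c'$ by independent draws $u$ and $u'$ from $\nu_c$ changes each probability by at most $2\omega$. Furthermore,

$$\Pr\big[u(t)=u'(t),\ u\ne D_c(u(t))\big]\le\Pr\big[u(t)=u'(t),\ u\ne u'\big]. \tag{3.9}$$

To see this, consider a fiber of $u\mapsto u(t)$ with masses $r_1\ge r_2\ge\cdots$ and total mass $r$. It contributes $r(r-r_1)$ to the left side and $r^2-\sum_ir_i^2$ to the right side, and $\sum_ir_i^2\le rr_1$.

The sum over $t$ of the right side of (3.9) is at most $p\Pr[u\ne u']\le2p\,\ell_{j(c)}\le2p\xi$. Combining (3.6)–(3.9) and dividing by $\tau S$ now gives

$$\sum_t\ell_t^{(2)}\le(2p\xi+4T\omega)/\tau.$$

By (3.3), $2p/\tau+m\le(1-\theta)T/8$. Thus (3.4) and (3.5) yield

$$\Phi(\pi)\ge\tfrac14(1-\theta)\bar\ell-\tfrac14T\omega-4T\omega/\tau.$$

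The result follows because $v(\pi)\le\bar\ell+m\xi\le2\bar\ell+T\omega/4$. ∎

We now pass from probability vectors to the whole orthant.

LEMMA 3.3. *Let $r_0=\tau(1-\theta)/(1024T)$ and $M=\lceil n_A(16K^2/r_0^2+18)\rceil$. If $K\le R^2$, then the objective* (3.2), *with $\rho=\gamma=1$, $x_0=0$, and $y_0=e$, defines an instance of $\mathcal P(\theta,R)$ whose minimizer is $x^*$.*

*Proof.* The Hessian of $q_0$ is block diagonal with blocks $ee^T-I$, so (P1) holds. We have $Ax^*=\bar e$, $q(x^*)=0$, and $\nabla q(x^*)=e-x^*$. These facts give (P3) and (P4).

Let $x\ge0$, $v=v(x)$, and $r=\|Ax-\bar e\|_1$. Since $r^2\le n_A\|Ax-\bar e\|^2$, condition (P2) will follow from

$$\Phi(x)\ge-(16K^2/r_0^2+18)r^2. \tag{3.10}$$

The residuals of (E1) show that $\|x-x^*\|_1\le2v+r$ and $v\le K+r$. Expanding $q_0$ about $x^*$, we find

$$\Phi(x)\ge v-\|x-x^*\|^2\ge v-8v^2-2r^2.$$

This proves (3.10) if $v\le1/8$. It also gives $\Phi(x)\ge-16K^2-18r^2$, which proves (3.10) if $r\ge r_0$.

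Finally, suppose that $v>1/8$ and $r<r_0$, and set $\pi_b=x_b/(e^Tx_b)$. Then $\|\pi_b-x_b\|_1=|e^Tx_b-1|$, so $\|\pi-x\|_1\le r$ and $v(\pi)\ge1/16$.

Taking images does not increase the $\ell_1$-norm. Each discrepancy at $\pi$ is therefore at most the corresponding discrepancy at $x$ plus two residuals of (E1). These are distinct parts of $r$, so Lemma 3.2 applies with $\omega=r$. Since $\|\nabla\Phi\|_\infty\le4$ on the segment from $x$ to $\pi$,

$$\Phi(x)\ge\frac{1-\theta}{128}-\Big(\frac{5T}{\tau}+4\Big)r\ge\frac{1-\theta}{128}-\frac{8T}{\tau}r_0=0.\qquad∎$$

### 3.2. Isolating an assignment with linear growth.

A formula may have many good assignments, whereas (3.1) must single out one. We use a variant of the isolation lemma [16], proved by the injection argument of Ta-Shma [18]. Its success probability is exponentially small, but the exponent can be made as small as we wish.

LEMMA 3.4. *Let $V(z)$ count the clauses of a satisfiable formula that are violated by $z\in\{0,1\}^N$. Let $J\ge1$ be an integer, let $Q=\lceil2J/\varepsilon\rceil$, draw $\eta$ uniformly from $\{-J,\dots,J\}^N$, and set $E(z)=QV(z)+\eta^Tz$. With probability at least $\big(\frac{2J-1}{2J+1}\big)^N$, there is an assignment $z^*$ such that*

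$$V(z^*)\le\varepsilon N/2\qquad\text{and}\qquad E(z)-E(z^*)\ge\|z-z^*\|_1\ \text{ for all }z\in\{0,1\}^N. \tag{3.11}$$

*Proof.* For each $\eta\in\{1-J,\dots,J-1\}^N$, choose a minimizer $z^*$ of $E$ and put $\eta'=\eta+e-2z^*$. Since $(e-2z^*)^T(z-z^*)=\|z-z^*\|_1$, the second inequality in (3.11) holds for the weights $\eta'$.

In particular, $z^*$ is the unique minimizer for $\eta'$, so $\eta'$ determines $z^*$ and hence $\eta$. At least $(2J-1)^N$ weight vectors therefore satisfy the second inequality. For any of them, comparison with a satisfying assignment gives $QV(z^*)\le JN$. ∎

### 3.3. The cost of a given radius.

THEOREM 3.5 (lower bound). *Under Assumption* 3.1, *there is a constant $a>0$ such that*

$$\chi(\theta,R)\ge a(1-\theta)R^2-2$$

*for all rational $\theta\in(0,1)$ and all integers $R\ge1$.*

*Proof.* Let $\operatorname{ent}$ denote the binary entropy function. Choose an integer $J$ and a rational $\kappa\in(0,1/2)$ such that

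$$\frac{2J-1}{2J+1}\ge2^{-\zeta/8},\qquad 3\operatorname{ent}(\kappa)+3\kappa\le\zeta/8. \tag{3.12}$$

With $Q$ as in Lemma 3.4, put $\Gamma=Qd+J$ and $\tau=\kappa^2/(\Gamma(d+1))$. None of these constants depends on $\theta$ or $R$. Let

$$m=p=\lfloor\tau(1-\theta)R^2/26\rfloor.$$

We will have $a\le\tau/26$, so we may assume that $p\ge1$. If $T$ is the least integer satisfying (3.3), then $K\le26p/(\tau(1-\theta))\le R^2$.

Take a formula as in Assumption 3.1, with $N$ large in terms of $\theta$ and $R$, and draw $E$ as in Lemma 3.4. We construct a system from $E$.

*The columns.* The function $E$ is a sum of at most $(d+1)N$ terms, one for each clause and one for each variable. Divide them into $p$ nonempty groups of at most $\lceil(d+1)N/p\rceil$ terms, and let $E_j$ be the sum of group $j$. Flipping one variable changes $E_j$ by at most $\Gamma$, and $|E_j|\le\Gamma N$.

The *type* of a variable is the set of groups in which it occurs. There are at most $2^p$ types, each with between $1$ and $d+1$ members. Let $h=\lceil N/(p^22^p)\rceil$ and $\mathbb F=\mathrm{GF}(2^h)$. Cut the variables of each type into columns of $ph$ bits, padding the last column with zeros. We read the bits of a column as the $p$ coefficients of a polynomial over $\mathbb F$.

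Let $I_j$ consist of the columns whose type contains $j$. For large $N$ there are at most $2^pph\le2N/p$ padding bits. Consequently,

$$w\,ph\le3N,\qquad|I_j|\,ph\le(3d+6)N/p,\qquad S\le(d+1)w. \tag{3.13}$$

Also $w\le(p+1)2^p$, so $|\mathbb F|\ge\max(T,w)$ for large $N$. Fix any set $\mathcal T\subseteq\mathbb F$ of $T$ points.

*The labels.* We make three independent, uniformly random guesses.

(i) Color $\{0,1\}^{ph}$ greedily so that distinct words of the same color differ in more than $\kappa ph$ bits. The number of colors is at most the size of a Hamming ball of radius $\kappa ph$, and hence at most $2^{\operatorname{ent}(\kappa)ph}$. Guess a color for each column $c$, and let $U_c$ consist of the words of that color whose padding bits vanish.

(ii) Let $G$ be a $\lfloor\kappa w\rfloor\times w$ Vandermonde matrix over $\mathbb F$ with distinct nodes. Every nonzero vector in its null space has more than $\kappa w$ nonzero entries. Guess a vector $\sigma$ of $\lfloor\kappa w\rfloor$ polynomials of degree less than $p$, and let

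$$\Omega_t=\{z(t):z\in U,\ Gz(t)=\sigma(t)\}.$$

(iii) For each $j$, guess an integer $E_j^*\in[-\Gamma N,\Gamma N]$. Let $\Lambda_j$ consist of those $\lambda\in\prod_{c\in I_j}U_c$ for which $E_j(\lambda)=E_j^*$.

Call the trial *good* if (3.11) holds for some $z^*$, the guessed colors are those of $z^*$, $\sigma=Gz^*$, and $E_j^*=E_j(z^*)$ for all $j$. If the formula is satisfiable, then by Lemma 3.4, (3.12), and (3.13), the probability of a good trial is at least

$$2^{-\zeta N/8}\,2^{-3(\operatorname{ent}(\kappa)+\kappa)N}\,(2\Gamma N+1)^{-p}\ge2^{-\zeta N/3} \tag{3.14}$$

for large $N$.

*Robustness.* In a good trial all the true labels are present. Let $z\in U$ satisfy $z(t)\in\Omega_t\setminus\{z^*(t)\}$. By (ii), $z$ and $z^*$ differ in more than $\kappa w$ columns. By (i), they differ in more than $\kappa ph$ bits of each such column, and none of these is a padding bit. Hence (3.11) and (iii) give

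$$\kappa^2w\,ph\le E(z)-E(z^*)=\sum_j\big(E_j(z)-E_j^*\big)\le\Gamma ph\sum_j\operatorname{dist}_j(z).$$

Since $S\le(d+1)w$, this proves (3.1). By Lemma 3.3, a good trial produces an instance of $\mathcal P(\theta,R)$.

*Running time.* By (3.13), $|\Lambda_j|\le2^{(3d+6)N/p}$ and $|\Omega_t|\le|\mathbb F|^w\le2^{3N/p}$. The field, the coloring, and the label sets can all be found by enumeration. Thus, for large $N$, both the construction time and the length of the instance are at most $2^{CN/p}$, where $C\ge1$ depends only on $d$.

Suppose that an algorithm solves $\mathcal P(\theta,R)$ in time $O(L^c)$, where $c\ge1$. Perform $\lceil2^{\zeta N/2}\rceil$ independent trials, discarding any with an empty label set. In each of the others, run the algorithm up to its time bound and try to read an assignment from the entries of the blocks $x_j$ that exceed $1/2$. Accept if some assignment obtained in this way violates fewer than $\varepsilon N$ clauses.

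A formula for which every assignment violates at least $\varepsilon N$ clauses is never accepted. A good trial yields $z^*$ with probability at least $2/3$, so by (3.14) a satisfiable formula is accepted with probability tending to one. The total time is $O(2^{(\zeta/2+Cc/p)N})$, and Assumption 3.1 forces $c>\zeta p/(2C)$.

It follows that $\chi(\theta,R)\ge\zeta p/(2C)-1$, which proves the theorem with $a=\zeta\tau/(52C)$. ∎

We say that an algorithm *has radius* $\delta$, where $\delta$ is a function of the data, if it solves every instance that satisfies (P1)–(P3), $\|x_0-x^*\|\le\delta$, and $\|y_0-y^*\|\le\rho\delta$.

COROLLARY 3.6. *Let Assumption* 3.1 *hold, and fix a rational $\theta\in(0,1)$.*

(i) *For $c\ge2C_0+32$, the largest integer $R$ such that radius $R\gamma$ is attainable in time $O(L^c)$ lies between two positive constant multiples of $\sqrt{c/(1-\theta)}$. The constants are independent of $c$ and $\theta$.*

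(ii) *No randomized polynomial-time algorithm has radius $\psi(n)\gamma$ with $\psi(n)\to\infty$.*

(iii) *No randomized polynomial-time algorithm has radius $2^{-L_0^c}\gamma^\alpha$, where $c\ge1$ is a fixed integer, $\alpha\in[0,1)$ is a fixed rational, and $L_0$ is the length of $(H,\rho)$.*

*Proof.* Part (i) combines Theorems 2.4 and 3.5. For the other parts it suffices to show that such an algorithm would make $\chi(\theta,R)$ bounded in $R$.

In case (ii), the algorithm solves every instance of $\mathcal P(\theta,R)$ for which $\psi(n)\ge R$. The other instances have bounded dimension and can be solved by trying every active set.

In case (iii), multiply $g$, $\gamma$, $x_0$, and $y_0$ by the common factor that makes $\gamma=2^{-u}$, where $u=\lceil(L_0^c+R)/(1-\alpha)\rceil$. This scales $x^*$ and $y^*$ by the same factor and preserves membership in $\mathcal P(\theta,R)$. The new instance has length $O(L^{c+1})$ and satisfies $R\gamma\le2^{-L_0^c}\gamma^\alpha$, so the algorithm solves it. ∎

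Part (iii) shows that the power of $\gamma$ in the radius cannot be lowered, even at the price of an exponentially small factor depending on the Hessian.

## 4. Issues concerning the hypothesis and the conditioning.

The instances of section 3 come from Gap-ETH, and their Hessians may have norms that grow polynomially with $n$. In this section we examine how much depends on these two features.

### 4.1. A weaker hypothesis.

Parts (ii) and (iii) of Corollary 3.6 do not need the sharp exponent, and for them the hardness of finding cliques is enough.

THEOREM 4.1. *Suppose that there is no constant $c$ such that, for every fixed $p$, the existence of a $p$-clique in an $N$-vertex graph can be decided in randomized time $O(N^c)$. Then $\sup_R\chi(\theta,R)=\infty$ for every rational $\theta\in(0,1)$, and parts* (ii) *and* (iii) *of Corollary* 3.6 *hold.*

The supposition follows from the randomized Exponential Time Hypothesis, with no gap, by the reductions in [4].

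*Proof.* Fix $p\ge2$ and take $p$ copies of the vertex set. A *solution* is a choice of pairwise adjacent vertices, one from each copy. We first isolate a solution by subsampling, in the spirit of [19].

For each copy in turn, choose $i$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$ and retain each vertex independently with probability $2^{-i}$. Suppose that $u\ge1$ vertices of this copy belong to surviving solutions. For one choice of $i$ we have $1/4<u2^{-i}\le1/2$, and then exactly one of them is retained with probability at least $1/8$. If a clique exists, exactly one solution $z^*$ therefore survives with probability at least $(8\lceil\log_2N\rceil+8)^{-p}$.

Set $w=p$, let the sets $I_j$ be all pairs of columns, put $\tau=1/S$, and let $T$ be the least integer satisfying (3.3). Let $\mathbb F$ be the smallest binary field with at least $\max(T,N^{1/p})$ elements, and represent the vertices by distinct polynomials of degree less than $p$. Let $U_c$ consist of the retained vertices of copy $c$, let $\Lambda_j$ consist of the adjacent pairs, and put $\Omega_t=\{z(t):z\in U\}$.

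If $z^*$ is the only solution, then every $z\ne z^*$ has $\sum_j\operatorname{dist}_j(z)\ge1$, so the system is $\tau$-robust. Lemma 3.3 gives an instance of $\mathcal P(\theta,R)$, with $R$ depending only on $p$ and $\theta$. Its dimension is at most $mN^2+T|\mathbb F|^p=O(N^2)$, and it is constructed in polynomial time of degree independent of $p$.

If $\chi(\theta,R)$ were bounded in $R$, then $O(\log^pN)$ trials, each followed by a check of the proposed clique, would contradict the supposition. The proofs of parts (ii) and (iii) of Corollary 3.6 use only this unboundedness. ∎

### 4.2. Well-conditioned problems.

We now impose $\|H\|\le\rho$. The ratio of the norm of the Hessian to the growth modulus is then at most $1/\theta$.

THEOREM 4.2. *Under Assumption* 3.1, *there is a rational $\theta_0>0$ with the following property. On instances with $\theta=\theta_0$ and $\|H\|\le\rho$, no randomized polynomial-time algorithm has radius $\psi(n)\sqrt{\log n}\,\gamma$ with $\psi(n)\to\infty$.*

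*Proof.* Take $J$, $Q$, and $E$ as in the proof of Theorem 3.5. Introduce one block for each variable, with labels $0$ and $1$, and one block for each clause, whose labels are all assignments to its variables. There are $K\le(d+1)N$ blocks.

Let $Ax=\bar e$ consist of (E1) and the equations stating that each clause block has, on each of its variables, the marginal given by that variable's block. Put $q_1(x)=q_0(x)+\|Ax-\bar e\|^2$. On the orthant, $q_1$ is nonnegative and vanishes exactly at the indicator vectors $x(z)$ of assignments $z$.

Given $x\ge0$, define $z$ by selecting the larger entry of each variable block, with ties resolved in favor of $0$. Let $\hat x=x(z)$, and let $\hat v$ be the mass of $x$ outside the support of $\hat x$. We claim that

$$q_1(x)\ge c_1\big(\|x-\hat x\|^2+\hat v\big) \tag{4.1}$$

for a rational $c_1\in(0,1]$ that depends only on $d$.

Consider first a formula with one clause. Near a zero of $q_1$, that zero is $\hat x$, and we have $q_0(x)\ge\hat v/2$ and $\|x-\hat x\|_1\le2\hat v+\|Ax-\bar e\|_1$. These estimates give (4.1) near each of the finitely many zeros. For large $x$, it follows from the residuals of (E1). On the remaining compact set, $q_1$ has a positive minimum and $\|x-\hat x\|^2+\hat v$ is bounded. This proves the claim for one clause. Summing over the clauses proves it in general, since each term is counted between $1$ and $d$ times.

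Give label $1$ of variable $i$ the cost $\eta_i$, give each label that violates its clause the cost $Q$, and give all other labels the cost $0$. Denote the cost vector by $\bar c$, so that $\|\bar c\|_\infty\le Q$. With $\varepsilon_1=c_1/(4Q)$, define

$$q(x)=q_1(x)+\varepsilon_1\sum_\lambda\bar c_\lambda(2x_\lambda-x_\lambda^2).$$

Then $q(x(z))=\varepsilon_1E(z)$ for every assignment $z$. Between $\hat x$ and $x$, the added term changes by at most $\frac14c_1(\|x-\hat x\|^2+2\hat v)$. Thus (4.1) gives

$$q(x)-q(\hat x)\ge\tfrac12c_1\|x-\hat x\|^2.$$

Suppose that (3.11) holds, and set $x^*=x(z^*)$ and $\mu=\varepsilon_1/(2d+2)$. Changing one variable affects at most $d+1$ blocks, so

$$q(\hat x)-q(x^*)\ge\varepsilon_1\|z-z^*\|_1\ge\mu\|\hat x-x^*\|^2.$$

Adding the last two estimates yields $q(x)-q(x^*)\ge\frac12\mu\|x-x^*\|^2$ for all $x\ge0$.

The absolute row sums of the Hessian are bounded by an integer $\rho\ge1$ that depends only on $d$. The vector $y^*$ vanishes on the support of $x^*$. Elsewhere it agrees with $y_0=e+2\varepsilon_1\bar c$, whose entries lie in $[1/2,3/2]$. Hence (P1)–(P3) hold with $\theta_0=\mu/\rho$ and $\gamma=1/(2\rho)$. With $x_0=0$, condition (P4) holds for every $R\ge3\rho\sqrt{(d+1)N}$.

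Finally, raise the dimension to $n=2^{\lceil\alpha N\rceil}$, for a small rational $\alpha>0$, by appending variables that each contribute $x_i+x_i^2/2$ to the objective. Their primal and dual starting values are $0$ and $1$. This preserves all the preceding properties, and

$$\psi(n)\sqrt{\log n}\ge3\rho\sqrt{(d+1)N}$$

for large $N$. If $\alpha$ is small enough, an algorithm with the stated radius therefore recovers $z^*$ in time $O(2^{\zeta N/2})$ with probability at least $2/3$. Repeating for $\lceil2^{\zeta N/2}\rceil$ draws of $\eta$, and checking each assignment as in Theorem 3.5, contradicts Assumption 3.1. ∎

## 5. Conclusions.

The local theory of [9] shows that a convex QP followed by an equality constrained QP recovers the convergence rate of a method that solves indefinite QPs globally. We have shown that, under Gap-ETH, no polynomial-time substitute recovers its radius. For problem (BQP) with growth ratio $\theta<1$, the best radius attainable in time $O(L^c)$ is of order

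$$\gamma\sqrt{\frac{c}{1-\theta}}$$

for large $c$. Algorithm 2.1 attains this order using only convex QPs and linear systems. It is meant to establish sharpness, and we make no claim for its practical efficiency.

Our results differ from the hardness theorems in [1, 2, 7] in three ways. First, our instances come with a warm start and a nondegenerate global minimizer having a prescribed growth ratio. Second, the starting point misclassifies only a bounded number of constraints. Third, the lower bound is matched by an algorithm, jointly in the distance and in the growth ratio. The factor $1-\theta$ describes how the cost subsides as one approaches the regime of [11].

Two limitations should be noted. All our lower bounds are conditional, as they must be unless one proves that $\mathrm P\ne\mathrm{NP}$. In addition, we have not shown that the factor $\sqrt{\log n}$ in Theorem 4.2 is attainable, so the best radius for well-conditioned problems is determined only up to that factor.

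## REFERENCES

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Program., 69 (1995), pp. 429–441.

[3] J. F. Bonnans, *Local analysis of Newton-type methods for variational inequalities and nonlinear programming*, Appl. Math. Optim., 29 (1994), pp. 161–186.

[4] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006), pp. 1346–1367.

[5] I. Dinur, *Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover*, ECCC report TR16-128, 2016.

[6] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The Complexity of Computing KKT Solutions of Quadratic Programs*, arXiv:2311.13738, 2023.

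[8] R. Fletcher, *Practical Methods of Optimization, Vol. 2: Constrained Optimization*, John Wiley and Sons, 1981.

[9] N. I. M. Gould and D. P. Robinson, *A second derivative SQP method: Local convergence and practical issues*, SIAM J. Optim., 20 (2010), pp. 2049–2079.

[10] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980), pp. 223–228.

[11] F.-Y. Liao, L. Ding, and Y. Zheng, *Error Bounds, PL Condition, and Quadratic Growth for Weakly Convex Functions, and Linear Convergences of Proximal Point Methods*, arXiv:2312.16775, 2023.

[12] B. Lin, *Constant approximating k-clique is W[1]-hard*, in Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.

[13] P. Manurangsi, *Tight Running Time Lower Bounds for Strong Inapproximability of Maximum k-Coverage, Unique Set Cover and Related Problems (via t-Wise Agreement Testing Theorem)*, arXiv:1910.11850, 2019.

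[14] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in Proceedings of the 44th International Colloquium on Automata, Languages, and Programming, 2017.

[15] J. L. Morales, J. Nocedal, and Y. Wu, *A sequential quadratic programming algorithm with an additional equality constrained phase*, IMA J. Numer. Anal., 32 (2012), pp. 553–579.

[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[17] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.

[18] N. Ta-Shma, *A Simple Proof of the Isolation Lemma*, ECCC report TR15-080, 2015.

[19] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986), pp. 85–93.
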